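# Uniformly convergent alternating oblique projections for coupled linear systems on non-matching grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** The alternating oblique projections (AOP) method solves the saddle point systems of domain decomposition with one Neumann solve per subdomain and iteration. Its speed depends on the energy norm of a projection onto the coupling constraints. We construct a projection whose norm is bounded independently of the mesh sizes, the number of subdomains and the coefficient jumps between subdomains. The conjugate gradient version then has a bounded condition number, with no logarithmic factor and no Dirichlet solves. It needs at most one coarse unknown per subdomain for diffusion, and six for compressible elasticity.

The result holds for linear elements on locally refined meshes in two and three dimensions. The subdomains must have comparable sizes, uniformly bounded Sobolev extensions and Ahlfors regular boundaries. For mortar couplings, the nonmortar side must carry the smaller coefficient, and a mild restriction on neighbouring mesh sizes is needed. If each mesh is quasi-uniform and the junctions between subdomains have codimension two, the projection costs linear time, apart from the coarse solve and the inversion of the mortar mass matrices. On a model problem, no projection that acts interface by interface has a bounded norm.

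**Keywords:** domain decomposition, alternating projections, mortar method, FETI, conjugate gradient method, preconditioner

**AMS subject classification:** 65F10, 65N22, 65N55

## 1. Problem definition

We consider the coupled linear system

$$\begin{pmatrix} A & B^{T}\\ B&0\end{pmatrix}\begin{pmatrix}u^*\\ \lambda\end{pmatrix}=\begin{pmatrix}f\\0\end{pmatrix},\tag{1}$$

where $A=\operatorname{diag}(A_1,\dots,A_N)$ collects the subdomain matrices and $B$ contains the matching conditions.

The AOP method of Hernández-Ramos [8] alternates between the Euclidean projection onto $\ker B$ and an oblique projection onto the variety $V=\{u: f-Au\perp\ker B\}$. Its rate is expressed in [8] through the energy norm of a projection, which is not estimated there. The experiments concern four subdomains with matching grids, and the cases of non-matching grids and of many subdomains are left open. We show that, in both cases, another inexpensive projection onto $\ker B$ makes the convergence uniform.

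### 1.1. Hypotheses

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be divided into polyhedral subdomains $\Omega_1,\dots,\Omega_N$, $N\ge2$, each the interior of its closure. Put $\Gamma_i=\partial\Omega_i$ and $\Omega_0=\mathbb R^d\setminus\overline\Omega$.

Each $\Omega_i$, $i\geq1$, has a coefficient $\rho_i>0$ and its own conforming mesh $\mathcal T_i$ of closed simplices, of which $\Gamma_i\cap\partial\Omega$ is a subcomplex. Let $\overline X_i$ be the space of continuous piecewise linear functions, with nodal interpolant $I_i$. Let $X_i\subset\overline X_i$ consist of the functions vanishing on $\partial\Omega$, and let $X=\prod X_i$. With $H$ an upper bound for the subdomain diameters, we set

$$\|v\|_i^2=\int_{\Omega_i}\big(|\nabla v|^2+H^{-2}v^2\big),\qquad \|u\|^2=\sum_i\rho_i\|u_i\|_i^2,\qquad |u|_A^2=\langle Au,u\rangle .$$

We use two kinds of 1-Lipschitz functions on $\mathbb R^d$.

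- The mesh size is $h_i(x)=\min_{T\in\mathcal T_i}(\operatorname{diam}T+\operatorname{dist}(x,T))$.
- The *junction distance* $\delta(x)$ is the third smallest of the numbers $\operatorname{dist}(x,\Omega_j)$, $0\le j\le N$, truncated at $H$. A ball with centre $x$ and radius less than $\delta(x)$ meets at most two of the sets $\overline\Omega_j$.

The following hypotheses hold with one constant $C_0$.

**H1.** $|\Omega_i|\ge H^d/C_0$. For $x\in\Gamma_i$ and $r\le H$, the area of $\Gamma_i\cap B(x,r)$ lies between $r^{d-1}/C_0$ and $C_0r^{d-1}$. Every $v\in\overline X_i$ has an extension $\tilde v\in H^1(\mathbb R^d)$ with $\int(|\nabla\tilde v|^2+H^{-2}\tilde v^2)\le C_0\|v\|_i^2$.

**H2.** The meshes are shape regular with constant $C_0$, and $\operatorname{diam}T\le C_0h_i(x)$ for $x\in T\in\mathcal T_i$.

**H3.** Each $A_i$ is symmetric positive semidefinite, and $\ker A\cap\ker B=\{0\}$. There are subspaces $K_i\subset X_i$ of dimension at most $C_0$ such that, for $v\in X_i$,

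$$\langle A_iv,v\rangle\le C_0\rho_i\|v\|_i^2,\qquad \min_{\xi\in K_i}\rho_i\|v-\xi\|_i^2\le C_0\langle A_iv,v\rangle .$$

We put $K=\prod K_i$, so that $\ker A\subset K$.

Each row $\alpha$ of $B$ is attached to a subdomain $s=s(\alpha)$, its *slave*, and to a node $x_\alpha\in\Gamma_s$ of $\mathcal T_s$. Rows with the same slave have different nodes. Put

$$h_\alpha=h_s(x_\alpha),\qquad \sigma_\alpha=\{x:\ |x-x_\alpha|\le C_0h_\alpha,\ h_s(x)\ge h_\alpha/C_0\}.$$

**H4.** $(Bu)_\alpha=\sum_{j\geq1}\mu_{\alpha j}(u_j)$, where the $\mu_{\alpha j}$ are linear forms on $\overline X_j$ with

$$|\mu_{\alpha j}(v)|\le C_0h_\alpha^{1-d}\int_{\Gamma_j\cap\sigma_\alpha}|v|,\qquad \mu_{\alpha s}(1)=1,\qquad\sum_j\mu_{\alpha j}(1)=0 .$$

For $j\neq s$, $\mu_{\alpha j}(v)=0$ whenever $v=0$ on $\Gamma_j\cap\Gamma_s$.

We call $m\ne s$ a *master* of $s$ if $\mu_{\alpha m}\neq0$ for some row with slave $s$. The exterior $\Omega_0$ is never a master.

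**H5.** If $m$ is a master of $s$, then $\rho_s\le C_0\rho_m$ and $s$ is not a master of $m$. Moreover, every $x\in\Gamma_s\cap\Gamma_m$ with $\delta(x)>C_0h_s(x)$ lies in some $\sigma_\alpha$ with $s(\alpha)=s$.

**H6.** $B$ has a right inverse $G_0$ which maps vectors supported on the rows with slave $s$ into $X_s$, and

$$\|G_0g\|^2\le C_0\sum_\alpha\rho_{s(\alpha)}h_\alpha^{d-2}g_\alpha^2 .$$

Let $\Gamma_{sj}$ be the union of the sets $\Gamma_j\cap\sigma_\alpha$ over the rows with $s(\alpha)=s$ and $\mu_{\alpha j}\ne0$. The mismatch of the grids is measured by

$$\eta=\max_{s,m,F}\ \frac{\rho_s}{\rho_m}\,\frac1{|F|}\int_{F\cap\Gamma_{sm}}\frac{h_m^2}{H(\delta+h_s)},\tag{2}$$

where $m$ is a master of $s$ and $F$ is a boundary facet of $\mathcal T_m$.

One further hypothesis is used only in section 6. It says that the junctions have codimension two.

**H7.** For $r\le r'\le H$, the part of $\{\delta\le r\}$ in any ball of radius $r'$ has volume at most $C_0(r')^{d-2}r^2$.

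The notation $a\lesssim b$ means $a\le Cb$ with $C$ depending only on $C_0$. We write $a\simeq b$ when the inequality holds in both directions.

**Comments.**

- The extension property holds on uniform domains [9]. The subdomains may thus be staircase-like, and the number of their faces is not restricted. H2 holds for every shape regular mesh of a Lipschitz domain, however strongly refined. H7 holds when the subdomains are unions of simplices of a shape regular coarse mesh of size $\simeq H$.
- For diffusion with a coefficient comparable to $\rho_i$ in $\Omega_i$, the estimates in H3 follow from Poincaré's inequality. We take $K_i$ to be the $\|\cdot\|_i$-orthogonal projection of the constants onto $X_i$. For compressible elasticity we use the rigid motions and Korn's inequality [5]. Then $B$ and the operators of sections 2.2 and 2.3 act on each component separately. We write out the scalar case.
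- *Matching grids.* Order the subdomains by $\rho_i$, breaking ties arbitrarily. At each interface node not on $\partial\Omega$, let $m$ be the last subdomain containing it, and impose $u_s=u_m$ for each of the others. Then H4–H6 hold, and $G_0$ puts $g_\alpha$ at the node $x_\alpha$.
- *Mortar couplings* [1]. The rows are the means of the jump against the multiplier basis functions, and the slave is the nonmortar side. Several masters may face one nonmortar face. H5 is the usual rule that the nonmortar side has the smaller coefficient, with one choice for each pair of subdomains. The operator $G_0$ inverts the mortar mass matrices. It is diagonal for dual multipliers [23], and H6 also holds for standard multipliers on quasi-uniform meshes [1,10]. These spaces omit the end-point multipliers kept in [8].
- We have $\eta\lesssim1$ whenever $h_m^2\lesssim Hh_s$ on each $\Gamma_{sm}$. This covers matching grids, and multipliers on the coarser side as in [8]. Proposition 6.2 gives a much weaker sufficient condition.

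### 1.2. Main result

**Theorem 1.1.** Under the hypotheses H1–H6, the projection $P=I-R$ onto $\ker B$ of definition 2.1 has the following properties.

1. $|Ru|_A^2\lesssim(1+\eta)|u|_A^2$ for all $u\in X$.
2. The conjugate gradient version of AOP with this projection has condition number $\lesssim1+\eta$.
3. Suppose also that H7 holds, that each mesh is quasi-uniform, and that $G_0$ has linear cost. After a geometric preprocessing, $P$ can be set up and applied in $O(n)$ operations, where $n$ is the number of nodes. This count excludes the solution of one sparse system of order $\dim K$.

In FETI terminology, AOP uses a lumped preconditioner, whose classical condition number bound is of order $H/h$ [6]. Scaling by $(BB^T)^{-1}$ was proposed for mortars by Lacour [16]. Additional Dirichlet solves give the bound $C(1+\log(H/h))^2$. This was proved for coefficient jumps in [14], for mortars in [11,12], and for irregular plane subdomains in [13]. The logarithms are sharp for the classical substructuring preconditioners [3].

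Bounds without logarithms are known for constant coefficients [15,20] and for jumps in the plane [4]. They can also be obtained by enlarging the coarse space with eigenvectors [21]. The need for a projection that is both cheap and stable is stressed in [2]. We know of no earlier projection of linear cost with a uniform bound for arbitrary jumps in three dimensions.

The construction borrows three ideas: explicit extension operators [7,22], coarse spaces refined towards cross points [19], and a coarse step weighted by the preconditioner [14]. We link them through a penalty weighted by $1/\delta$. This reduces the whole difficulty to an approximation problem in a single subdomain, where neither the coefficients nor the neighbouring meshes appear.

## 2. Alternating oblique projections

### 2.1. Weights and cubes

We define

$$\omega_\alpha=\frac{\rho_{s(\alpha)}\,h_\alpha^{d-1}}{\delta(x_\alpha)+h_\alpha},\qquad\|g\|_W^2=\sum_\alpha\omega_\alpha g_\alpha^2 .$$

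On $\sigma_\alpha$ we have $h_s\simeq h_\alpha$ and $\delta+h_s\simeq\delta(x_\alpha)+h_\alpha$. By H2, the sets $\sigma_\alpha$ with a given slave have bounded overlap. By H1, boundedly many subdomains meet any ball of radius $\simeq H$.

Let $t$ be the sum of $h_i$ and a nonnegative 1-Lipschitz function. Whitney's construction [22, chapter VI] covers $\mathbb R^d$ by open cubes $Q$ with bounded overlap and centres $z_Q$, such that

$$r_Q\lesssim\operatorname{diam}Q\le r_Q/4,\qquad r_Q:=t(z_Q).$$

It also gives a partition of unity $\psi_Q\geq0$, with $\psi_Q=0$ outside $Q$ and $|\nabla\psi_Q|\lesssim1/r_Q$. We call these the *cubes of $t$*.

On $Q$ we have $\frac34r_Q\le t\le\frac54r_Q$. By H2, the values of $t$ on any element of $\mathcal T_i$ are comparable. A ball of radius $\simeq r$ meets boundedly many cubes with $r_Q\simeq r$.

### 2.2. The face lifting

Fix $s$, and take the cubes of $t=h_s+\operatorname{dist}(\cdot,\Gamma_s)$ that meet $\overline\Omega_s$. Let $p_Q$ be a point of $\Gamma_s$ nearest to $z_Q$. Then $|p_Q-z_Q|\le r_Q$ and $h_s(p_Q)\le r_Q$. Put

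$$\Lambda_Q=\{\alpha:\ s(\alpha)=s,\ \sigma_\alpha\cap B(p_Q,r_Q)\neq\emptyset\}.$$

For $\alpha\in\Lambda_Q$ we have $h_\alpha\lesssim r_Q$. We use two adjacency relations.

- $Q\sim Q'$ if an element of $\mathcal T_s$ meets both cubes. Then $r_{Q'}\simeq r_Q$.
- $Q\sim\alpha$ if $s(\alpha)=s$ and an element meets both $Q$ and $\Gamma_s\cap\sigma_\alpha$. Then $h_\alpha\simeq r_Q$.

Each cube or row is adjacent to boundedly many others. We can therefore fix $L\geq C_0+1$, depending only on $C_0$, such that $D_Q=B(p_Q,Lr_Q)$ contains

- the cube $Q$ and the elements that meet it,
- the points $p_{Q'}$ with $Q'\sim Q$,
- the sets $\sigma_\alpha$ with $Q\sim\alpha$, or with $\alpha\in\Lambda_{Q'}$ for some $Q'\sim Q$.

If $\delta(p_Q)>2Lr_Q$, then $D_Q$ meets exactly one $\overline\Omega_m$ with $m\ne s$. If moreover $m$ is a master of $s$, we call $Q$ *active*. For an active cube, H5 shows that the sets $\sigma_\alpha$, $\alpha\in\Lambda_Q$, cover $\Gamma_s\cap B(p_Q,r_Q)$. Hence, by H1,

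$$\sum_{\alpha\in\Lambda_Q}h_\alpha^{d-1}\gtrsim r_Q^{d-1}.\tag{3}$$

Given $g$, let $a_Q=0$ if $Q$ is not active, and otherwise let

$$a_Q=\frac{\sum_{\alpha\in\Lambda_Q}h_\alpha^{d-1}g_\alpha}{\sum_{\alpha\in\Lambda_Q}h_\alpha^{d-1}}.$$

Put $w_s=I_s\sum_Qa_Q\psi_Q$. Every element on which $w_s\neq0$ lies in $D_Q$ for an active $Q$. Therefore

$$w_s=0\ \text{ on }\Gamma_s\cap\overline\Omega_j\ \text{ if } j\neq s \text{ is not a master of } s.\tag{4}$$

In particular $w=(w_s)\in X$. The face lifting is the right inverse of $B$ given by

$$G_1g=w+G_0(g-Bw).$$

### 2.3. The junction correction

Fix $j$, and take the cubes of $t=h_j+\delta$. Call $T\in\mathcal T_j$ *near* if $\min_T\delta\le\operatorname{diam}T$, and let $\mathcal N_j$ be the set of vertices of near elements. Call a cube *excluded* if it contains a node of $\mathcal T_j$ lying in $\partial\Omega\setminus\mathcal N_j$.

The space $Y_j\subset X_j$ is spanned by

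- the nodal basis functions at $\mathcal N_j\setminus\partial\Omega$,
- the functions $I_j\psi_Q$ with their values on $\mathcal N_j$ set to zero, for $Q$ not excluded.

Its resolution at a point is comparable to $h_j+\delta$.

Let $\theta_z$, $z\in H\mathbb Z^d$, be the multilinear hat functions of this lattice. Put

$$\Theta_z=\operatorname{diag}(\theta_z(x_\alpha)),\qquad \mathcal I_z=\{j\geq 1:\operatorname{dist}(\Omega_j,\operatorname{supp}\theta_z)\le H\}.$$

Given $g$, let $y^z$ minimize

$$J_z(y)=\|y\|^2+\|\Theta_zg-By\|_W^2\qquad\text{over }\prod_{j\in\mathcal I_z}Y_j,\tag{5}$$

the other components of $y$ being zero. These small problems are independent of one another. We define

$$Eg=\sum_zy^z,\qquad Gg=Eg+G_1(g-BEg),\qquad R_1=GB .$$

Then $BG=I$.

### 2.4. The method

**Definition 2.1.** For $u\in X$, let $\xi$ minimize $|\xi|_A^2+\|R_1(u-\xi)\|^2$ over $K$. We set

$$Ru=\xi+R_1(u-\xi),\qquad P=I-R.$$

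The minimizer is unique, because $|\xi|_A=0$ and $R_1\xi=0$ imply $\xi\in\ker A\cap\ker B$. The vector $Ru$ depends only on $Bu$, and $BRu=Bu$. Thus $P$ is a projection onto $\ker B$. If $u\in\ker A$, the minimizer is $\xi=u$, so

$$Ru=u,\quad Pu=0\qquad\text{for }u\in\ker A.\tag{6}$$

Let $A^+$ be the pseudoinverse of $A$. By (6), the ranges of $P^T$ and $R^TA$ lie in the range of $A$. The map $\Pi v=v+A^+P^T(f-Av)$ is an oblique projection onto $V$. For $u\in V$, the AOP direction $\Pi Pu-u$ equals $-A^+R^TARu$ modulo $\ker A$. When $A$ is invertible and $P=P^T$, this is the direction of [8].

## 3. Analysis of the method

We write $\phi_D$ for the mean of $\phi$ over a set $D$. The Hardy–Littlewood maximal operator $\mathcal M$ is bounded on $L^2(\mathbb R^d)$ [22].

**Lemma 3.1.** Under the hypotheses H1–H6, let $D$ be a ball of radius $r$ and $\phi\in W^{1,1}_{\rm loc}(\mathbb R^d)$. Then

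1. $\int_{\Gamma_i\cap D}|\phi|\lesssim\int_{2D}(|\nabla\phi|+|\phi|/r)$,
2. $\int_{\Gamma_i\cap D}|\phi-\phi_{2D}|\lesssim\int_{2D}|\nabla\phi|$,
3. $\int_{\Gamma_i}v^2\lesssim H\|v\|_i^2$ for $v\in\overline X_i$,
4. $\omega_\alpha|\mu_{\alpha j}(v)|^2\lesssim\rho_s\int_{\Gamma_j\cap\sigma_\alpha}v^2/(\delta+h_s)$ for $v\in\overline X_j$ and $s=s(\alpha)$.

*Proof.* 1. If a measure $\nu$ satisfies $\nu(B(x,r))\lesssim r^{d-1}$ for all balls, then $\int|\phi|\,d\nu\lesssim\int|\nabla\phi|$ for smooth compactly supported $\phi$ [17]. By H1 this applies to the area measure of $\Gamma_i$. Multiply $\phi$ by a cutoff and use density.

2. Combine item 1 with Poincaré's inequality on $2D$.

3. Apply item 1 to $\tilde v^2$, with $r\simeq H$.

4. Use H4 and the Cauchy–Schwarz inequality, noting that $|\Gamma_j\cap\sigma_\alpha|\lesssim h_\alpha^{d-1}$. □

### 3.1. The face lifting

**Lemma 3.2.** Under the hypotheses H1–H6, $\|G_1Bu\|\lesssim\|u\|+\|Bu\|_W$ for all $u\in X$.

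*Proof.* Let $g=Bu$ and fix $s$. Write $\|g\|_{W,s}^2$ for the part of $\|g\|_W^2$ that comes from the rows with slave $s$.

*Step 1: oscillation of the averages.* For an active cube with master $m$, put

$$c_Q=(\tilde u_s)_{2D_Q}-(\tilde u_m)_{2D_Q},\qquad e_Q=r_Q^{1-d}\int_{2D_Q}\big(|\nabla\tilde u_s|+|\nabla\tilde u_m|\big).$$

A row with slave $s$ and $\sigma_\alpha\subset D_Q$ involves only $s$ and $m$, so $\mu_{\alpha m}(1)=-1$. Hence

$$g_\alpha-c_Q=\mu_{\alpha s}\big(u_s-(\tilde u_s)_{2D_Q}\big)+\mu_{\alpha m}\big(u_m-(\tilde u_m)_{2D_Q}\big).$$

By H4, bounded overlap and lemma 3.1, item 2, the sum of $h_\alpha^{d-1}|g_\alpha-c_Q|$ over these rows is $\lesssim r_Q^{d-1}e_Q$. With (3) and the choice of $L$, this gives

$$|a_Q-a_{Q'}|\lesssim e_Q\ \ (Q'\sim Q\text{ active}),\qquad |a_Q-g_\alpha|\lesssim e_Q\ \ (Q\sim\alpha).\tag{7}$$

At every point of $Q$ we have $e_Q\lesssim r_Q(\mathcal M|\nabla\tilde u_s|+\mathcal M|\nabla\tilde u_m|)$. The cubes have bounded overlap and $\rho_s\lesssim\rho_m$. Therefore

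$$\rho_s\sum_{Q\text{ active}}r_Q^{d-2}e_Q^2\lesssim\mathcal E_s:=\rho_s\|u_s\|_s^2+\sum_{m\text{ master of }s}\rho_m\|u_m\|_m^2.\tag{8}$$

*Step 2: size of the averages.* By (3) and the Cauchy–Schwarz inequality,

$$r_Q^{d-1}a_Q^2\lesssim\sum_{\alpha\in\Lambda_Q}h_\alpha^{d-1}g_\alpha^2.\tag{9}$$

Call an active cube *marginal* if some $Q'\sim Q$ is not active. The point $p_{Q'}$ lies in $D_Q\cap\Gamma_s$, and hence on the boundary of the same master. So $Q'$ can be inactive only if $\delta(p_{Q'})\le2Lr_{Q'}$.

A marginal cube thus has $\delta(p_Q)\simeq r_Q$, and $\delta(x_\alpha)+h_\alpha\simeq r_Q$ for $\alpha\in\Lambda_Q$. Each row therefore belongs to $\Lambda_Q$ for boundedly many marginal cubes, and (9) gives

$$\rho_s\sum_{Q\text{ marginal}}r_Q^{d-2}a_Q^2\lesssim\|g\|_{W,s}^2.\tag{10}$$

*Step 3: the norm of $w_s$.* If an element meets $Q$, then on that element

$$|\nabla w_s|\lesssim r_Q^{-1}\max_{Q'\sim Q}|a_Q-a_{Q'}|.$$

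The elements meeting $Q$ have total volume $\lesssim r_Q^d$. We use (7) and (8) for pairs of active cubes, and (10) for pairs with exactly one active cube. This gives

$$\rho_s\int_{\Omega_s}|\nabla w_s|^2\lesssim\rho_s\sum_{Q\sim Q'}r_Q^{d-2}|a_Q-a_{Q'}|^2\lesssim\mathcal E_s+\|g\|_{W,s}^2.$$

Active cubes have $r_Q\le H$, and a row belongs to $\Lambda_Q$ for boundedly many cubes of each dyadic size. Hence, by (9),

$$\frac{\rho_s}{H^{2}}\int_{\Omega_s}w_s^2\lesssim\frac{\rho_s}{H^{2}}\sum_Qr_Q^da_Q^2\lesssim\frac{\rho_s}H\sum_{s(\alpha)=s}h_\alpha^{d-1}g_\alpha^2\lesssim\|g\|^2_{W,s}.$$

*Step 4: the residual.* Let $s(\alpha)=s$, and let $m$ be a master of $s$. By H5, $s$ is not a master of $m$. Then (4) and H4 give $\mu_{\alpha m}(w_m)=0$.

The values of $w_s$ on $\Gamma_s\cap\sigma_\alpha$ are convex combinations of the $a_Q$ with $Q\sim\alpha$. Therefore

$$|(g-Bw)_\alpha|=|\mu_{\alpha s}(g_\alpha-w_s)|\lesssim\max_{Q\sim\alpha}|g_\alpha-a_Q|.$$

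For an active $Q$ we use (7).

Suppose that $Q\sim\alpha$ is not active. By H4 the row $\alpha$ involves a master, whose boundary meets $\sigma_\alpha\subset D_Q$. So we must have $\delta(p_Q)\le2Lr_Q$. It follows that $\delta(x_\alpha)\lesssim h_\alpha$, and then $\rho_sh_\alpha^{d-2}|g_\alpha-a_Q|^2\lesssim\omega_\alpha g_\alpha^2$.

Altogether,

$$\rho_s\sum_{s(\alpha)=s}h_\alpha^{d-2}(g-Bw)_\alpha^2\lesssim\mathcal E_s+\|g\|_{W,s}^2.$$

Sum over $s$, use $\sum_s\mathcal E_s\lesssim\|u\|^2$, and apply H6. □

### 3.2. The junction correction

It remains to control $\|Bu\|_W$, which is not uniformly bounded by $\|u\|$. The next lemma concerns one subdomain only.

**Lemma 3.3.** Under the hypotheses H1, H2, for every $v\in X_j$ there is $y\in Y_j$ such that

1. $y=v$ on the near elements,
2. $\displaystyle\|y\|_j^2+\int_{\Gamma_j}\frac{(v-y)^2}{\delta}\lesssim\|v\|_j^2$.

*Proof.* Let $t=h_j+\delta$ and $M=\mathcal M|\nabla\tilde v|$, so that $\int M^2\lesssim\|v\|_j^2$. On an element that is not near we have $\delta>\operatorname{diam}T\ge h_j$, and hence $t\le2\delta$.

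*Step 1: a smoothing of $\tilde v$.* Put $b_Q=0$ if $Q$ is excluded, and $b_Q=\tilde v_Q$ otherwise. We claim that

$$|b_Q-\tilde v_{2D}|\lesssim r_Q\,|\nabla\tilde v|_{2D}\tag{11}$$

for every ball $D\supset B(z_Q,2r_Q)$ of radius $\lesssim r_Q$.

If $Q$ is not excluded, this is Poincaré's inequality. Otherwise $Q$ contains a node $p\in\partial\Omega\setminus\mathcal N_j$, and $\delta(p)\ge t(p)/2>r_Q/4$. The ball $B(p,r_Q/4)$ then meets only $\overline\Omega_j$ and $\overline\Omega_0$. So $v$ vanishes on its intersection with $\Gamma_j$, which has area $\gtrsim r_Q^{d-1}$. Lemma 3.1, item 2, now gives (11).

Let $\phi=\sum_Qb_Q\psi_Q$. Apply (11) with one ball for all the cubes that meet a given point or a given element. Use also the standard estimate $|\tilde v(x)-\tilde v_{2D}|\lesssim\operatorname{diam}(D)M(x)$, valid for almost every $x\in2D$. We obtain

$$|\nabla\phi|+\frac{|\tilde v-\phi|}t\lesssim M\ \text{ a.e. in }\mathbb R^d,\qquad\max_T|\nabla\phi|\lesssim\inf_TM\ \text{ for }T\in\mathcal T_j.\tag{12}$$

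Apply lemma 3.1, item 1, to $(\tilde v-\phi)^2/t$, on a ball of radius $\simeq H$ containing $\Gamma_j$. Since $t\lesssim H$ on the doubled ball, (12) gives

$$\int_{\Gamma_j}\frac{(v-\phi)^2}t\lesssim\int\Big(|\nabla(\tilde v-\phi)|^2+\frac{(\tilde v-\phi)^2}{t^2}\Big)\lesssim\|v\|_j^2.$$

*Step 2: interpolation.* On each element, (12) gives $|\nabla I_j\phi|\lesssim\inf_TM$ and $|\phi-I_j\phi|\lesssim\operatorname{diam}T\,\inf_TM$. As $\operatorname{diam}T\lesssim t$, the function $e=v-I_j\phi$ satisfies

$$\int_{\Omega_j}\Big(|\nabla e|^2+\frac{e^2}{t^2}\Big)+\int_{\Gamma_j}\frac{e^2}t\lesssim\|v\|_j^2.\tag{13}$$

Let $y$ take the values of $v$ on $\mathcal N_j$ and those of $\phi$ at the other nodes. Then $y\in Y_j$, and item 1 holds.

The function $v-y$ is obtained from $e$ by setting its values on $\mathcal N_j$ to zero. On the elements affected, $t\simeq\operatorname{diam}T$. By the inverse inequality and the equivalence of nodal and $L^2$ norms, (13) therefore holds for $v-y$ as well. Finally, $t\le2H$ on $\Omega_j$, and $t\le2\delta$ wherever $v\ne y$. This proves item 2. □

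**Lemma 3.4.** Under the hypotheses H1–H6, for all $u\in X$,

$$\|EBu\|^2+\|B(u-EBu)\|_W^2\lesssim(1+\eta)\|u\|^2 .$$

*Proof.* Let $g=Bu$. Fix $z$ and write $\theta=\theta_z$. For $j\in\mathcal I_z$, put $v_j=I_j(\theta u_j)$. Since $|\nabla\theta|\lesssim1/H$, an elementwise estimate gives $\|v_j\|_j\lesssim\|u_j\|_j$. Let $y_j\in Y_j$ be the function associated with $v_j$ by lemma 3.3. We use $y=(y_j)$ as a competitor in (5).

If $\theta(x_\alpha)\ne0$ and $\mu_{\alpha j}\ne0$, then $\Gamma_j$ meets $\Gamma_{s(\alpha)}$, and so $j\in\mathcal I_z$. Hence

$$(\Theta_zg-By)_\alpha=\sum_{j\in\mathcal I_z}\mu_{\alpha j}\big(\theta(x_\alpha)u_j-y_j\big).$$

Let $F$ be a boundary facet of $\mathcal T_j$ and $s=s(\alpha)$. Comparing nodal values, we find that on $F\cap\sigma_\alpha$

$$|\theta(x_\alpha)u_j-v_j|\lesssim\frac{h_s+h_j}H\max_F|u_j|.$$

Suppose that $j=s$ or that $j$ is a master of $s$. Lemma 3.1, item 4, and bounded overlap give

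$$\begin{aligned}\sum_{s(\alpha)=s}\omega_\alpha\big|\mu_{\alpha j}(\theta(x_\alpha)u_j-y_j)\big|^2
&\lesssim\rho_s\int_{\Gamma_j}\frac{(v_j-y_j)^2}\delta+\rho_s\sum_F\max_Fu_j^2\int_{F\cap\Gamma_{sj}}\frac{h_s^2+h_j^2}{H^2(\delta+h_s)}\\
&\lesssim\rho_j\|u_j\|_j^2+(1+\eta)\frac{\rho_j}H\int_{\Gamma_j}u_j^2 .\end{aligned}$$

The second line uses lemma 3.3, the definition (2), and the bounds $\rho_s\lesssim\rho_j$ and $h_s\lesssim H$ on $\Gamma_{sj}$. By lemma 3.1, item 3, it follows that

$$J_z(y^z)\le J_z(y)\lesssim(1+\eta)\sum_{j\in\mathcal I_z}\rho_j\|u_j\|_j^2 .$$

We have $Eg=\sum_zy^z$ and $g-BEg=\sum_z(\Theta_zg-By^z)$. On each subdomain and in each row, boundedly many terms of these sums are nonzero. The left-hand side of the lemma is therefore $\lesssim\sum_zJ_z(y^z)$. □

*Proof of theorem 1.1, item 1.* With $y=EBu$ we have $R_1u=y+G_1B(u-y)$. Lemma 3.4, together with lemma 3.2 applied to $u-y$, gives

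$$\|R_1u\|^2\lesssim(1+\eta)\|u\|^2.$$

By H3 there is $\xi'\in K$ with $\|u-\xi'\|\lesssim|u|_A$, and then $|\xi'|_A\lesssim|u|_A$. The minimizer $\xi$ of definition 2.1 satisfies

$$|Ru|_A^2\lesssim|\xi|_A^2+\|R_1(u-\xi)\|^2\le|\xi'|_A^2+\|R_1(u-\xi')\|^2\lesssim(1+\eta)|u|_A^2.\qquad\square$$

## 4. Relationship with the Uzawa and FETI methods

Write $R=\widehat GB$, where $\widehat G$ is a right inverse of $B$. As in [8, section 4], the direction $-A^+R^TARu$ is that of Uzawa's method with the preconditioner $\widehat G^TA\widehat G$. It therefore corresponds to a lumped FETI preconditioner with a new scaling operator.

Classical scalings, including deluxe scaling, compute the value on an interface from the two adjacent subdomains only. The problems (5) combine all the interfaces around a junction. The next proposition shows that this is necessary, even if a fixed number of primal constraints is added.

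**Proposition 4.1.** Cut $\Omega=(-1,1)^d$ into four subdomains by $x_1=0$ and $x_2=0$. Use the Laplacian and one uniformly triangulated Cartesian grid of step $h$, with nodal coupling. Let $X'\subset X$ have codimension at most $\nu$. Let $P':X'\to\ker B$ be linear and equal to the identity on $X'\cap\ker B$.

Suppose that, if $u\in X'$ has $u_i$ as its only nonzero component, then $P'u$ vanishes at the interior nodes of the two interfaces not bordering $\Omega_i$. Put

$$\ell=\frac{\log(1/h)}{\nu+1}\quad(d=2),\qquad\ell=\log\frac1{(\nu+1)h}\quad(d=3).$$

If $\ell$ exceeds an absolute constant, then $\gamma':=\sup_{u\in X'\setminus\{0\}}|P'u|_A/|u|_A\gtrsim\ell$.

*Proof.* Let $r=(x_1^2+x_2^2)^{1/2}$. Suppose that $v\in\ker B$ and that its four pieces $v^{(i)}$ belong to $X'$. Then $v=\sum_iP'v^{(i)}$. Each $P'v^{(i)}$ vanishes somewhere on every circle about the axis $r=0$ with radius in $(h,1)$. Poincaré's inequality on these circles gives

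$$\int_{h<r<1}\frac{v^2}{r^2}\lesssim\sum_i|P'v^{(i)}|_A^2\le(\gamma')^2|v|_A^2.\tag{14}$$

We construct $4\nu+1$ test functions.

- For $d=2$, divide the range $4h<r<1$ into $4\nu+1$ intervals of equal length in $\log r$. On the middle half of each, take a tent function of $\log r$ with slope one.
- For $d=3$, divide the axis into $4\nu+1$ segments of length $b$. For each segment, take such a tent on $4h<r<b/4$. Multiply it by a tent of height one in $x_3$, supported in the middle half of the segment.

These functions have height $\simeq\ell$ and gradient $\lesssim1/r$. Their interpolants differ from them by $O(1)$. For large $\ell$, the interpolants have disjoint supports and satisfy

$$\int\frac{v^2}{r^2}\gtrsim\ell^3b^{d-2},\qquad|v|_A^2\lesssim\ell\,b^{d-2},$$

where $b^{d-2}=1$ if $d=2$. Some nonzero combination of them meets the at most $4\nu$ linear conditions $v^{(i)}\in X'$. Inserting it in (14) proves the claim. □

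**Comments.** The Euclidean projection of [8] satisfies the assumption with $\nu=0$. In three dimensions, an interface-by-interface projection needs $\nu\gtrsim1/h$ constraints to have a bounded norm.

## 5. Acceleration by the conjugate gradient method

We use the algorithm of [8, section 5.1], with the new projection.

**M1. Initialization:** $u^0=A^+P^Tf$, $\ w^0=R^TARu^0$, $\ y^0=w^0$.

**Iteration: for** $k=0,1,\dots$ **do**

- $v^k=A^+y^k$
- $\tau_k=\langle u^k,w^k\rangle/\langle v^k,y^k\rangle$
- $u^{k+1}=u^k-\tau_kv^k$
- $w^{k+1}=R^TARu^{k+1}$
- $\beta_{k+1}=\langle u^{k+1},w^{k+1}\rangle/\langle u^k,w^k\rangle$
- $y^{k+1}=w^{k+1}+\beta_{k+1}y^k$

**End.** The iteration stops if $|Ru^k|_A=0$. The approximate solution is $Pu^k$.

Let $\gamma$ be the best constant in $|Ru|_A\le\gamma|u|_A$. We have proved that $\gamma^2\lesssim1+\eta$. The passage from $\gamma$ to a condition number is classical [14,18]. We include it to cover singular $A$, and it proves item 2 of theorem 1.1.

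**Proposition 5.1.** Under the hypotheses H1–H6,

1. M1 is a preconditioned conjugate gradient method with spectrum in $[1,\gamma^2]$,
2. $\displaystyle|u^*-Pu^k|_A\le|Ru^k|_A\le2\gamma(1+\gamma)\Big(\frac{\gamma-1}{\gamma+1}\Big)^k|u^*|_A$.

*Proof.* 1. Let $Z=(\ker A+\ker B)^\perp$, with the scalar product $[y,y']=\langle A^+y,y'\rangle$. By (6), the operator $\mathcal S=R^TARA^+$ maps $Z$ into $Z$. It is self-adjoint for this product.

For $y\in Z$ and $v=A^+y$, the vector $Av=y$ is orthogonal to $Pv\in\ker B$. Hence

$$[\mathcal Sy,y]=|Rv|_A^2=|v|_A^2+|Pv|_A^2.\tag{15}$$

Since $|v|_A^2=[y,y]$, the spectrum of $\mathcal S$ lies in $[1,\gamma^2]$.

Put $e^k=u^k-u^*$ and $\varepsilon^k=Ae^k$. Then $\varepsilon^0=B^T\lambda-R^Tf\in Z$. From $Ru^*=0$ and (6) we obtain, by induction,

$$w^k=\mathcal S\varepsilon^k,\qquad\langle u^k,w^k\rangle=[\mathcal S\varepsilon^k,\varepsilon^k],\qquad\langle v^k,y^k\rangle=[y^k,y^k],\qquad\varepsilon^{k+1}=\varepsilon^k-\tau_ky^k.$$

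These are the conjugate gradient recurrences for minimizing $[\varepsilon,\varepsilon]$ on $Z$ with the preconditioner $\mathcal S$.

2. The standard estimate gives $|e^k|_A\le2\big(\frac{\gamma-1}{\gamma+1}\big)^k|e^0|_A$. We have $u^*-Pu^k=-Pe^k$ and $Ru^k=Re^k$. By (6) and (15),

$$|Pe^k|_A\le|Re^k|_A\le\gamma|e^k|_A.$$

Finally, $|u^0|_A^2=\langle f,Pu^0\rangle=\langle Au^*,Pu^0\rangle$, so $|u^0|_A\le(1+\gamma)|u^*|_A$. Since $\langle Ae^0,u^*\rangle=0$, we also have $|e^0|_A\le|u^0|_A$. □

**Remark.** The computable stopping criterion $|Ru^k|_A$ of [8] remains valid.

The same projection allows the Neumann solves to be inexact.

**Corollary 5.2.** Assume H1–H6. Let $\widehat A$ be symmetric positive definite, and suppose that for all $u\in X$

$$|u|_A^2\le c_1\langle\widehat Au,u\rangle,\qquad\min_{\xi\in\ker A}\langle\widehat A(u-\xi),u-\xi\rangle\le c_2|u|_A^2.$$

Then $P\widehat A^{-1}P^T$ preconditions the restriction of $A$ to $\ker B$ with condition number $\lesssim c_1c_2(1+\eta)$.

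*Proof.* On $\ker B$, the inverse of the preconditioner has the quadratic form

$$q(v)=\min\{\langle\widehat Au,u\rangle:\ Pu=v\};$$

see [18, lemma 2.1]. If $Pu=v$, then $|v|_A\le(1+\gamma)|u|_A$. Hence $|v|_A^2\le c_1(1+\gamma)^2q(v)$. By (6), $P(v-\xi)=v$ for $\xi\in\ker A$. Hence $q(v)\le c_2|v|_A^2$. □

The blocks of $\widehat A^{-1}$ may be any uniform preconditioners for the separate subdomain problems, which contain no coefficient jumps.

## 6. Cost and mesh ratios

In this section we assume H7, and that each $\mathcal T_i$ is quasi-uniform with size $\mathsf h_i$ and constant $C_0$. Thus $n\simeq\sum_i(H/\mathsf h_i)^d$. The geometric preprocessing consists of finding the cubes and the index sets of section 2. Bases of the $K_i$ are taken as given.

**Proposition 6.1.** Under these assumptions and H1–H6,

1. $Y_j$ has $\lesssim H/\mathsf h_j$ generators if $d=3$, and $\lesssim\log(2H/\mathsf h_j)$ if $d=2$,
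2. item 3 of theorem 1.1 holds.

*Proof.* 1. The cubes of $h_j+\delta$ with $r_Q\simeq r$ lie in a set $\{\delta\lesssim r\}$. By H7, at most $C(H/r)^{d-2}$ of them meet $\overline\Omega_j$. Sum over dyadic $r$ between $\mathsf h_j$ and $H$. The same argument gives $\#\mathcal N_j\lesssim(H/\mathsf h_j)^{d-2}$.

2. Let $q_z$ be the largest ratio $H/\mathsf h_j$ over the subdomains in $\mathcal I_z$ and those touching them. Then $\sum_zq_z^d\lesssim n$.

By item 1, problem (5) has $n_z$ unknowns, with $n_z\lesssim q_z$ and $n_z^3\lesssim q_z^d$. Each element meets the supports of boundedly many generators. The relevant part of $B$ has $O(q_z^{d-1})$ nonzero entries. The matrix of (5) is therefore assembled in $O(q_z^d+n_zq_z^{d-1})=O(q_z^d)$ operations.

A dense Cholesky factorization costs $O(n_z^3)=O(q_z^d)$, with pivoting if the generators are dependent. So $E$ is set up and applied in $O(n)$ operations.

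In $\Omega_s$, the averages $a_Q$ cost $O\big((H/\mathsf h_s)^{d-1}\log(2H/\mathsf h_s)\big)$. The evaluation of $w_s$ is linear in the number of nodes. Thus $R_1$ costs $O(n)$.

For $\xi\in K_i$, the function $R_1\xi$ is supported in boundedly many subdomains, all within distance $\lesssim H$ of $\Omega_i$. The coarse matrix of definition 2.1 is therefore sparse, and it is assembled in $O(n)$ operations. The transposed operators have the same cost. □

**Proposition 6.2.** Under the same assumptions,

$$\eta\lesssim\max_{s,m}\ \frac{\rho_s}{\rho_m}\,\frac{\mathsf h_m}H\,\log\Big(2+\frac{\mathsf h_m}{\mathsf h_s}\Big),$$

where $m$ ranges over the masters of $s$.

*Proof.* Let $F$ be a boundary facet of $\mathcal T_m$, and let $r\le\mathsf h_m$. The prism of height $r$ over $F\cap\{\delta\le r\}$ lies in $\{\delta\le2r\}$. By H7, its base has area $\lesssim\mathsf h_m^{d-2}r$. Summing over dyadic layers gives

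$$\int_F\frac1{\delta+\mathsf h_s}\lesssim\mathsf h_m^{d-2}\log\Big(2+\frac{\mathsf h_m}{\mathsf h_s}\Big).$$

Insert this in (2). □

**Comments.** The number $\eta$ is bounded as long as $\mathsf h_s\ge\mathsf h_m\exp(-H/\mathsf h_m)$. The master mesh may be arbitrarily finer than the slave mesh, and the slave mesh may be exponentially finer than the master mesh.

## 7. Conclusions

Under the hypotheses H1–H6, and with $\eta$ bounded, the AOP method with the projection of definition 2.1 converges at a rate independent of the meshes, the number of subdomains and the coefficient jumps. The only large systems solved are the subdomain Neumann problems and the coarse problem. The logarithms of the classical theory are removed by the junction problems (5). Under the assumptions of section 6, each of these has $O(H/h)$ unknowns in three dimensions.

The constants have not been optimized, and we report no numerical experiments. The following questions remain:

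- The size of the constants in practice, and the best choice of $L$.
- A linear cost bound for the junction problems on locally refined meshes.
- Mortar couplings in which the nonmortar side has the larger coefficient.
- Coefficients that vary strongly inside a subdomain.
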